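\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{stmaryrd}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Bas}{\mathcal{B}}
\newcommand{\BasC}{\mathcal{C}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\supp}{\Vdash}
\newcommand{\enc}[1]{\llbracket#1\rrbracket}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Ax}{\mathsf{Ax}}
\newcommand{\nil}{\mathsf{nil}}

\title[When Support is Search]{When Support is Search:\\
A Lindstr\"om Theorem for Finite Pure Bases}
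\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In base-extension semantics over finite programs, support for an
intuitionistic propositional formula is proof-search. This paper asks
which other logical constants could share that property. Our bases are
finite first-order programs, without identity or function symbols, that
are \emph{pure}: the quantifier over atoms stands only for the conclusion
of a case analysis. A new sentence may be given any monotone support
condition that has a finite vocabulary and is determined by its atomic
consequences. We prove that if support for it and atomic consequence from
it are both recursively enumerable, then it is equivalent to a sentence
of intuitionistic first-order logic. If support is recursively enumerable
and there is no such sentence, then consequence is $\Pi^0_2$-complete.
Over these bases, therefore, adding extensional connectives or quantifiers
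with conditions of this kind is either definitional or makes validity
unaxiomatisable. No format of inference rules for the new constants is
assumed. Over all finite first-order programs the theorem holds under a
locality hypothesis and fails without it. Over pure propositional bases it
fails, even for decidable conditions.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A logic may be complete for a semantics in two ways. It may derive every
inference that the semantics validates, and it may define every constant
that the semantics can explain. For base-extension semantics,
Sandqvist~\cite{Sandqvist} established completeness of the first kind for
intuitionistic propositional logic, and Gheorghiu and Pym~\cite{GP} have
extended it to the quantifiers. This paper concerns completeness of the
second kind.

The traditional treatment of that problem, by Prawitz~\cite{Prawitz},
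Zucker and Tragesser~\cite{ZT}, and Schroeder-Heister~\cite{SH}, fixes a
format for inference rules and shows that the usual constants define
whatever can be introduced in it. Base-extension semantics has no such
format. A \emph{base} $\Bas$ is a set of rules for atomic sentences, and a
constant is explained by saying when a base \emph{supports} a sentence
$\theta$ built with it, written $\supp_\Bas \theta$. The explanation is
given in the metalanguage and could be of any kind. What should distinguish
the acceptable explanations?

A theorem of Gheorghiu~\cite{SiS,Op} suggests an answer. He takes bases to
be finite logic programs with a quantifier over atoms, and proves that
\[
  \supp_\Bas \varphi \qquad\text{iff}\qquad \Bas \vdash_O \enc{\varphi}
\]
for every propositional formula $\varphi$. Here $\enc{\varphi}$ is a goal
encoding $\varphi$, and $\vdash_O$ records the success of a search. The
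familiar connectives thus come with a method of verification, as an
anti-realist account of meaning requires. His paper ends by asking whether
the rest of the framework also consists of logic programs.

We turn this theorem into a criterion. A sentence is used in two ways: it
is asserted, and conclusions are drawn from it. Write
$\theta \supp_\Bas A$ when every extension of $\Bas$ that supports
$\theta$ derives the atom $A$. Call $\theta$ \emph{searchable} if the
relations
\[
  \supp_\Bas \theta \qquad\text{and}\qquad \theta \supp_\Bas A
\]
are recursively enumerable in $\Bas$ and $A$. Any procedure is allowed,
whether or not it resembles proof-search. We require in addition that
support for $\theta$ persist when the base grows, that it be indifferent
to the renaming of symbols outside a finite vocabulary, and that it be
determined by the atomic consequences of $\theta$. The last property is
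the \emph{elimination form} isolated in~\cite{SiS}.

Our bases are finite first-order programs, without identity or function
symbols. In the principal case they are \emph{pure}: the quantifier over
atoms occurs only as it does in Sandqvist's completeness proof, where it
stands for the conclusion of a case analysis. Over such bases we prove
that
\begin{quote}
a sentence meeting these three requirements is searchable if and only if
it is equivalent to a sentence of intuitionistic first-order logic
\end{quote}
(Theorem~\ref{thm:main}). Whenever its two uses can be verified at all,
they can be verified by running the encoding of a first-order sentence.

The two halves of searchability must be taken together. Suppose, for
example, that a base supports $\forall P\,\varphi(P)$ when it supports
$\varphi(P)$ for every predicate symbol $P$. Support can then be verified
by choosing a fresh $P$. But the theorem gives a dichotomy: either the
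sentence has a first-order equivalent, or consequence from it is
$\Pi^0_2$-complete. Example~\ref{ex:wf} shows that the second case occurs.

The result has a global form (Theorem~\ref{thm:global}). Add connectives
or quantifiers with arbitrary support clauses over pure bases, subject to
monotonicity and invariance under renaming. If validity remains
recursively enumerable, then every sentence has exactly the atomic
consequences of a first-order sentence. If the new constants are moreover
extensional and in elimination form, each has a first-order definition.

This is an analogue of Lindstr\"om's characterisation of classical
first-order logic by recursive enumerability and the L\"owenheim--Skolem
property~\cite{Lindstrom}. There the second property cannot be omitted, as
Keisler's logic of `uncountably many' shows~\cite{Keisler}. Here nothing
is assumed about cardinality, because sentences are evaluated at finite
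programs. Badia, Olkhovikov, and Zoghifard~\cite{BO,OBZ} have proved
Lindstr\"om theorems for intuitionistic logic over Kripke models, from
compactness, the Tarski union property, and preservation under
asimulations. In the present setting the compactness and the invariance
that we need are derived from the hypotheses.

The proof combines three classical ideas. Interpolation shows that support
for $\theta$ depends only on the first-order theory of the base in the
vocabulary of $\theta$; Feferman~\cite{Feferman} uses interpolation to a
similar end for implicitly defined quantifiers. Kleene's method of finite
axiomatisation~\cite{Kleene,CV} shows that finite bases realise all
recursively enumerable theories. The argument of the Rice--Shapiro
theorem~\cite{Rogers} then applies to bases, and we apply it twice.
Applied to support, it shows that $\theta$ is a possibly infinite
disjunction of first-order sentences. Applied to consequence, it shows that
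finitely many disjuncts suffice.

The choice of bases matters. If the atomic quantifier is unrestricted, as
it is in~\cite{SiS}, the first of these steps fails, and we obtain the
theorem only by assuming its conclusion. If the bases are pure but
propositional, the theorem is false: there is a decidable support
condition meeting all the requirements that no formula expresses
(Proposition~\ref{prop:propositional}).

\subsection*{Organisation}

Section~\ref{sec:programs} introduces first-order programs, and
Section~\ref{sec:bes} defines support and arbitrary support conditions.
Section~\ref{sec:main} proves the main theorem and its global form.
Section~\ref{sec:limits} gives the counterexamples, and
Section~\ref{sec:discussion} considers what the results mean for the
framework.

\section{First-order Clauses and Pure Programs}
\label{sec:programs}

Fix countably infinite stocks of names and of predicate symbols of each
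arity $n \geq 0$; together these are the \emph{symbols}. Formulae are
built with $\bot$, $\land$, $\lor$, $\to$, $\forall$, and $\exists$,
without identity or function symbols. An \emph{atom} is an atomic
sentence, and $p$ and $q$ are nullary predicate symbols. A
\emph{vocabulary} is a finite set of symbols. A \emph{renaming} is a
permutation of finitely many symbols that preserves their kinds and
arities. We abbreviate `recursively enumerable' to r.e.

We write $\vdash$ for intuitionistic derivability. It is strongly complete
for Kripke models and is preserved by substitution of formulae for
predicate symbols~\cite{TvD}. It also has
\emph{interpolation}~\cite{Schutte}: if $\alpha \vdash \beta$, there is a
sentence $\gamma$ with $\alpha \vdash \gamma$ and $\gamma \vdash \beta$,
all of whose symbols occur in both $\alpha$ and $\beta$.

\subsection*{Clauses and search}

We extend the neutral formulae of~\cite{SiS} by a quantifier over
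individuals.

\begin{definition}[Programs]
\emph{Clauses} are given by
\[
  N \;::=\; A \mid X \mid N \supset N \mid N \cap N \mid \forall x\,N
  \mid \forall X\,N,
\]
where $A$ is an atomic formula and $X$ is a variable for atoms. A
\emph{program} is a finite set of closed clauses. The relation $\vdash_O$
is generated by the following rules:
\[
\begin{array}{lll}
\textsc{Fact} & \Bas \vdash_O A & \text{if } A \in [\Bas];\\
\textsc{Backchain} & \Bas \vdash_O A &
  \text{if } N \supset A \in [\Bas] \text{ and } \Bas \vdash_O N;\\
\textsc{And} & \Bas \vdash_O N \cap N' &
  \text{if } \Bas \vdash_O N \text{ and } \Bas \vdash_O N';\\
\textsc{Augment} & \Bas \vdash_O N \supset N' &
  \text{if } \Bas \cup \{N\} \vdash_O N';\\
\textsc{Generic} & \Bas \vdash_O \forall x\,N &
  \text{if } \Bas \vdash_O N[a/x] \text{ for a fresh name } a;\\
 & \Bas \vdash_O \forall X\,N &
  \text{if } \Bas \vdash_O N[q/X] \text{ for a fresh } q.
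\end{array}
\]
Here $[\Bas]$ is the closure of $\Bas$ under taking conjuncts and
instantiating universal quantifiers at names or atoms, under the same
operations on the consequent of an implication, and under passing from
$N \supset (N' \supset N'')$ to $(N \cap N') \supset N''$.
\end{definition}

Regard predicate symbols as function symbols into a second sort, and read
$A$ and $X$ as $\mathsf{true}(A)$ and $\mathsf{true}(X)$. Clauses then
become two-sorted hereditary Harrop formulae, for which search coincides
with intuitionistic provability~\cite{MNPS}. Thus $\vdash_O$ is
derivability in natural deduction for $\supset$, $\cap$, and the two
quantifiers, with $\forall X$ instantiated at atoms only. We use this
description freely.

\begin{definition}[Encoding]
Put $\enc{A} = A$, and let $\enc{-}$ send $\to$, $\land$, and $\forall x$
to $\supset$, $\cap$, and $\forall x$. For the other constants,
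\begin{align*}
  \enc{\bot} &= \forall X\,X,\\
  \enc{\varphi \lor \psi} &= \forall X\,\bigl(((\enc{\varphi} \supset X)
     \cap (\enc{\psi} \supset X)) \supset X\bigr),\\
  \enc{\exists x\,\varphi} &= \forall X\,\bigl(\forall x\,(\enc{\varphi}
     \supset X) \supset X\bigr).
\end{align*}
A clause is \emph{pure} if it encodes a sentence. If all clauses of $\Bas$
are pure, $\Bas^*$ is the conjunction of the sentences they encode.
\end{definition}

\begin{lemma}[Faithfulness]
\label{lem:faithful}
Let $\Bas$ be a program.
\begin{enumerate}
\item[(i)] The set of sentences $\varphi$ with
$\Bas \vdash_O \enc{\varphi}$ is closed under $\vdash$.
\item[(ii)] If $\Bas$ is pure, then $\Bas \vdash_O \enc{\varphi}$ iff
$\Bas^* \vdash \varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We check that the encoded rules of natural deduction are derivable.
Only the eliminations of $\bot$, $\lor$, and $\exists$ need an argument,
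which is that of Ferreira and Ferreira~\cite{FF}. Allow any closed clause
$N$ as conclusion, and argue by induction on its size. If $N$ is an atom,
instantiate $X$ at $N$. Otherwise remove the main operator of $N$, by
assuming the antecedent, taking each conjunct in turn, or instantiating
the quantifier at a fresh symbol. The minor premisses yield the smaller
clause. Apply the induction hypothesis and reintroduce the operator.

(ii) One direction follows from (i). For the other, interpret clauses in a
Kripke model, letting $X$ range over all upward-closed sets of worlds.
Natural deduction for clauses is sound for this interpretation. Moreover,
$\enc{\varphi}$ and $\varphi$ are forced at the same worlds. This is an
induction on $\varphi$ in which, for $\bot$, $\lor$, and $\exists$, one
takes $X$ to be the set of worlds forcing $\varphi$. Kripke completeness
finishes the proof.
\end{proof}

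\subsection*{Formats}

Pure clauses may be deeply nested, but our results do not depend on the
nesting. Call a clause \emph{flat} if it encodes the universal closure of
one of
\[
\begin{array}{llll}
  A, & A_1 \to A, & A_1 \land A_2 \to A, & (A_1 \to A_2) \to A,\\[2pt]
  (\forall y\,A_1) \to A, & A \to \bot, & A \to A_1 \lor A_2, &
  A \to \exists y\,A_1,
\end{array}
\]
where $A$, $A_1$, and $A_2$ are atomic formulae. These clauses are atomic
rules of level at most two, with eigenvariables and schematic conclusions,
of the kind used in~\cite{GP}.

\begin{definition}[Bases]
A \emph{pure format} is a decidable set of pure clauses that is closed
under renaming and contains the flat clauses. The \emph{full format} is
the set of all closed clauses. Given a format of either kind, a
\emph{base} is a finite subset of it.
\end{definition}

We fix a format from now on. The next lemma uses Sandqvist's flattening
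construction~\cite{Sandqvist}.

\begin{lemma}[Representation]
\label{lem:rep}
From a vocabulary $W$ and a sentence $\psi$ over $W$ one can compute a
base $\Rep_\psi$ such that, for all bases $\Bas$ and sentences $\varphi$
over $W$,
\[
  \Bas \cup \Rep_\psi \vdash_O \enc{\varphi}
  \qquad\text{iff}\qquad
  \Bas \vdash_O \enc{\psi \to \varphi}.
\]
\end{lemma}

\begin{proof}
In the full format take $\{\enc{\psi}\}$. In a pure format, assign to each
subformula $\chi$ of $\psi$ an atomic formula $\chi^\flat$ with the same
free variables, using distinct predicate symbols outside $W$. Let $\rho$
be the conjunction of $\psi^\flat$ and the universal closures of
\[
  \chi^\flat \leftrightarrow \chi, \qquad
  (\chi_1 \circ \chi_2)^\flat \leftrightarrow
     (\chi_1^\flat \circ \chi_2^\flat), \qquad
  (\mathsf{Q}y\,\chi_1)^\flat \leftrightarrow \mathsf{Q}y\,\chi_1^\flat.
\]
The first form is used for atomic subformulae and $\bot$, the second for
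binary connectives, and the third for quantifiers. Each equivalence is
expressed by at most three flat clauses; these, with $\psi^\flat$, make up
$\Rep_\psi$. By induction on $\chi$, the sentence $\rho$ proves
$\chi^\flat \leftrightarrow \chi$, so $\rho \vdash \psi$. Substituting
each $\chi$ for $\chi^\flat$ turns $\rho$ into a consequence of $\psi$ and
fixes all sentences over $W$. Hence $\Bas^*, \rho \vdash \varphi$ iff
$\Bas^*, \psi \vdash \varphi$, and Lemma~\ref{lem:faithful}(ii) applies.
\end{proof}

In using $\Rep_\psi$ we always take $W$ to contain the symbols under
discussion.

\section{Base-extension Semantics and Support Conditions}
\label{sec:bes}

\begin{definition}[Support]
\label{def:support}
Write $\varphi \supp_\Bas \psi$ if every base $\BasC \supseteq \Bas$ that
supports $\varphi$ supports $\psi$. Support for sentences is defined as
follows, where $A$ ranges over atoms and $a$ over names:
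\[
\begin{array}{lcl}
\supp_\Bas A & \text{iff} & \Bas \vdash_O A;\\
\supp_\Bas \varphi \land \psi & \text{iff} &
   \supp_\Bas \varphi \text{ and } \supp_\Bas \psi;\\
\supp_\Bas \varphi \to \psi & \text{iff} & \varphi \supp_\Bas \psi;\\
\supp_\Bas \forall x\,\varphi & \text{iff} &
   \supp_\Bas \varphi[a/x] \text{ for all } a;\\
\supp_\Bas \bot & \text{iff} & \supp_\Bas A \text{ for all } A;\\
\supp_\Bas \varphi \lor \psi & \text{iff} &
   \text{for all } \BasC \supseteq \Bas \text{ and } A,\\
 & & \quad\text{if } \varphi \supp_\BasC A \text{ and }
   \psi \supp_\BasC A, \text{ then } \supp_\BasC A;\\
\supp_\Bas \exists x\,\varphi & \text{iff} &
   \text{for all } \BasC \supseteq \Bas \text{ and } A,\\
 & & \quad\text{if } \varphi[a/x] \supp_\BasC A \text{ for all } a,
   \text{ then } \supp_\BasC A.
\end{array}
\]
A sentence is \emph{valid} if every base supports it.
\end{definition}

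The clauses are those of~\cite{Sandqvist,GP}. The correspondence
of~\cite{SiS} extends to them, as anticipated there. We include the proof
because our formats differ from the classes of bases in those papers.

\begin{proposition}
\label{prop:search}
For every base $\Bas$ and sentence $\chi$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\supp_\Bas \chi$;
\item[(ii)] $\Bas \vdash_O \enc{\chi}$;
\item[(iii)] for all $\BasC \supseteq \Bas$ and atoms $A$, if
$\chi \supp_\BasC A$ then $\supp_\BasC A$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that (ii) is equivalent to
\begin{equation}
\label{eq:elim}
  \text{for all } \BasC \supseteq \Bas \text{ and } A, \text{ if }
  \BasC \vdash_O \enc{\chi \to A} \text{ then } \BasC \vdash_O A.
\end{equation}
Clearly (ii) implies \eqref{eq:elim}. Conversely, take $q$ fresh and apply
\eqref{eq:elim} to $\Bas \cup \Rep_{\chi \to q}$ and $q$. This gives
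$\Bas \vdash_O \enc{(\chi \to q) \to q}$. Hence
$\Bas \vdash_O \enc{\chi \lor \chi}$ by \textsc{Generic}, and (ii) follows
by Lemma~\ref{lem:faithful}(i).

Next, suppose that (i) and (ii) agree at all bases for $\varphi$ and for
$\psi$. Then
\begin{equation}
\label{eq:imp}
  \varphi \supp_\Bas \psi \qquad\text{iff}\qquad
  \Bas \vdash_O \enc{\varphi \to \psi}.
\end{equation}
From right to left this is modus ponens. From left to right, use the
extension $\Bas \cup \Rep_\varphi$.

We now prove (i) equivalent to (ii) by induction on the number of logical
symbols in $\chi$. Atoms and conjunctions are immediate, implications are
covered by \eqref{eq:imp}, and universal sentences by instantiation and
\textsc{Generic}. If $\chi$ is $\bot$, a disjunction, or an existential
sentence, then \eqref{eq:imp} turns its support clause into
\eqref{eq:elim}. In the existential case one uses that
$\BasC \vdash_O \enc{\varphi[a/x] \to A}$ for all $a$ iff
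$\BasC \vdash_O \enc{(\exists x\,\varphi) \to A}$. With the induction
complete, \eqref{eq:imp} also identifies (iii) with \eqref{eq:elim}.
\end{proof}

For a vocabulary $V$, let $\Th_V(\Bas)$ be the set of sentences over $V$
that $\Bas$ supports. It is r.e.\ and contains all its consequences over
$V$.

\subsection*{Arbitrary support conditions}

However the clause for a new sentence is phrased, its effect is to select
some bases. We work with that selection directly.

\begin{definition}[Support condition]
A \emph{support condition} is a set $\theta$ of bases closed under
extension. We write $\supp_\Bas \theta$ for $\Bas \in \theta$, and define
$\theta \supp_\Bas A$ as before. The condition $\theta$
\begin{enumerate}
\item[(i)] is in \emph{elimination form} if $\supp_\Bas \theta$ holds
whenever, for all $\BasC \supseteq \Bas$ and atoms $A$,
$\theta \supp_\BasC A$ implies $\supp_\BasC A$;
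\item[(ii)] \emph{has vocabulary} $V$ if $\supp_\Bas \theta$ implies
$\supp_{\sigma\Bas} \theta$ for every renaming $\sigma$ that fixes each
symbol of $V$;
\item[(iii)] is \emph{$V$-local} if $\supp_\Bas \theta$ and
$\Th_V(\Bas) \subseteq \Th_V(\Bas')$ imply $\supp_{\Bas'} \theta$;
\item[(iv)] is \emph{searchable} if both $\theta$ and its
\emph{consequence relation} $\{(\Bas, A) : \theta \supp_\Bas A\}$ are r.e.
\end{enumerate}
It is \emph{equivalent} to a sentence if the same bases support both.
\end{definition}

By Proposition~\ref{prop:search}, every sentence over $V$ determines a
condition with all four properties. The first three are preserved by
arbitrary intersections. They therefore hold of the conjunction of any set
of sentences over $V$, however complicated that set may be.

\section{Universal Bases and the Main Theorem}
\label{sec:main}

\begin{theorem}[Definability]
\label{thm:main}
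Let $\theta$ be a support condition in elimination form, and let $V$ be a
vocabulary. Assume that the format is pure and $\theta$ has vocabulary
$V$, or that the format is full and $\theta$ is $V$-local. If $\theta$ is
r.e., then exactly one of the following holds:
\begin{enumerate}
\item[(a)] $\theta$ is equivalent to a first-order sentence over $V$;
\item[(b)] the consequence relation of $\theta$ is $\Pi^0_2$-complete.
\end{enumerate}
In particular, $\theta$ is searchable iff there is a first-order sentence
$\varphi$ over $V$ such that, for every base $\Bas$,
\[
  \supp_\Bas \theta \qquad\text{iff}\qquad \Bas \vdash_O \enc{\varphi}.
\]
\end{theorem}

The proof uses three lemmas. The first reduces the pure case to the local
one.

\begin{lemma}[Locality]
\label{lem:local}
In a pure format, a condition in elimination form with vocabulary $V$ is
$V$-local.
\end{lemma}

\begin{proof}
Suppose $\supp_\Bas \theta$ and $\Th_V(\Bas) \subseteq \Th_V(\Bas')$. Let
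$\BasC \supseteq \Bas'$ and $\theta \supp_\BasC A$. By elimination form,
it suffices to show that $\BasC$ derives $A$.

Choose a renaming $\sigma$, fixing each symbol of $V$, such that every
symbol that $\sigma\Bas$ shares with $\BasC$ or $A$ lies in $V$. The base
$\sigma\Bas$ supports $\theta$, hence so does $\sigma\Bas \cup \BasC$,
which therefore derives $A$. By Lemma~\ref{lem:faithful}(ii),
$(\sigma\Bas)^* \vdash \BasC^* \to A$. Interpolation gives a sentence
$\gamma$ over $V$ with
\[
  (\sigma\Bas)^* \vdash \gamma \qquad\text{and}\qquad
  \gamma \vdash \BasC^* \to A.
\]
Applying $\sigma^{-1}$ to the first of these shows that
$\gamma \in \Th_V(\Bas)$. So $\Bas'$ supports $\gamma$, whence
$\BasC^* \vdash \gamma$. The second now gives $\BasC^* \vdash A$.
\end{proof}

\subsection*{Finite bases for infinite theories}

The second lemma is a uniform version of Kleene's theorem on finite
axiomatisation by additional predicates~\cite{Kleene}; see also Craig and
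Vaught~\cite{CV}. We give a proof by Kripke models, using the customary
device of an added satisfaction predicate.

\begin{lemma}[Universality]
\label{lem:universal}
From a vocabulary $V$ and an index for an r.e.\ set $T$ of sentences over
$V$, one can compute a base $\Bas_T$ such that $\Th_V(\Bas_T)$ is the set
of consequences of $T$ over $V$.
\end{lemma}

\begin{proof}
It suffices to compute a sentence $\kappa$ with the same consequences over
$V$ as $T$, for then $\Bas_T = \Rep_\kappa$ will do. We first use
auxiliary function symbols, and remove them at the end. All auxiliary
symbols are chosen outside $V$.

\medskip\noindent\textbf{The axioms.}
Take a constant $\nil$ and a binary symbol $\cdot$ for forming lists. For
forming codes, take a constant $0$, a unary symbol $s$, a constant $c_a$
for each name $a \in V$, a symbol $f_P$ of the arity of $P$ for each
predicate symbol $P \in V$, a constant $f_\bot$, binary symbols $f_\land$,
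$f_\lor$, $f_\to$, and unary symbols $f_\forall$, $f_\exists$. Relative to
a list $x_0, \ldots, x_{n-1}$ of distinct variables, code $x_i$ by
$s^i(0)$ and $a$ by $c_a$. Code formulae using the symbols $f$, putting
the bound variable at the front of the list on entering a quantifier.
Write $\ulcorner\varphi\urcorner$ for the code of $\varphi$.

Let $\Sigma$ consist of the universal closures of
\begin{gather*}
  \Val(0, x \cdot l, x), \qquad
  \Val(i, l, x) \to \Val(s(i), y \cdot l, x), \qquad
  \Val(c_a, l, a),\\
  \textstyle\bigwedge_j \Val(i_j, l, x_j) \to
    \bigl(\Sat(f_P(i_1, \ldots, i_k), l) \leftrightarrow
    P(x_1, \ldots, x_k)\bigr),\\
  \lnot\Sat(f_\bot, l), \qquad
  \Sat(f_\circ(u, v), l) \leftrightarrow
    \bigl(\Sat(u, l) \circ \Sat(v, l)\bigr),\\
  \Sat(f_{\mathsf{Q}}(u), l) \leftrightarrow
    \mathsf{Q}x\,\Sat(u, x \cdot l),
\end{gather*}
for $a, P \in V$, binary connectives $\circ$, and quantifiers
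$\mathsf{Q}$. Induction on formulae $\varphi$ over $V$ gives
\begin{equation}
\label{eq:tarski}
  \Sigma \vdash \Sat\bigl(\ulcorner\varphi\urcorner,\,
  x_0 \cdot (\cdots (x_{n-1} \cdot \nil))\bigr) \leftrightarrow \varphi.
\end{equation}
Definite Horn clauses can compute the G\"odel number of a code, by
recursion on the code, and can compute any partial recursive function,
uniformly in its index~\cite{Lloyd}. We can therefore write down a finite
set $H$ of such clauses, whose predicate symbols are new and include
$\Ax$, with the following property: for any term $t$, open or closed,
$H \vdash \Ax(t)$ iff $t$ is the code of a member of $T$. Let $\kappa_0$
be the conjunction of $\Sigma$, $H$, and
$\forall u\,(\Ax(u) \to \Sat(u, \nil))$. By \eqref{eq:tarski}, $\kappa_0$
proves every member of $T$.

\medskip\noindent\textbf{Conservativity.}
Suppose $T \nvdash \varphi$, with $\varphi$ over $V$. Take a rooted Kripke
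model of $T$ refuting $\varphi$, with increasing domains $D_w$, and fix an
element $d_0$ of the root domain. Let $D'_w$ be the set of terms freely
generated from the elements of $D_w$ by the auxiliary constants and
function symbols. Define $\pi(t) = t$ if $t$ is a generator, and
$\pi(t) = d_0$ otherwise.

Keep the frame and the interpretation of the names in $V$. For $P \in V$,
let $w$ force $P(\vec t\,)$ iff it forced $P(\pi\vec t\,)$ in the original
model. The map $\pi$ sends each $D'_w$ onto $D_w$, and the language has no
identity. By induction, the same equivalence therefore holds for all
formulae over $V$. So the new model forces $T$ and refutes $\varphi$.

Interpret $\Val$ and the predicates of $H$ at $w$ by the least relations on
$D'_w$ closed under their Horn clauses. These relations increase with $w$,
so the clauses are forced. As terms are freely generated, $\Val(i, l, t)$
holds for at most one $t$.

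Define forcing of $\Sat(u, l)$ by recursion on the term $u$, for all
worlds and all $l$ at once. If $u = f_P(i_1, \ldots, i_k)$, it is forced
at $w$ iff there are $t_j$ such that $w$ forces each $\Val(i_j, l, t_j)$
and $P(t_1, \ldots, t_k)$. If $u$ begins with $f_\circ$ or
$f_{\mathsf{Q}}$, it is forced iff the right-hand side of the
corresponding axiom is; that side involves $\Sat$ only at proper subterms
of $u$. In all other cases it is not forced. The resulting relation is
persistent, and the model forces $\Sigma$.

Finally, $\Ax$ holds only of codes of members of $T$, as one sees by
regarding generators as variables. By \eqref{eq:tarski}, the model forces
$\Sat(t, \nil)$ for each such code $t$. It thus forces $\kappa_0$, and
$\kappa_0 \nvdash \varphi$.

\medskip\noindent\textbf{Removing function symbols.}
Treat the auxiliary constants as names. Add a binary predicate $\approx$
and a graph predicate for each function symbol of positive arity. Let
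$\kappa$ say that $\approx$ is an equivalence relation respected by the
finitely many predicates in use, that each graph is total and
single-valued up to $\approx$, and that $\kappa_0$ holds when its compound
terms are unnested by means of the graphs.

Every model of $\kappa_0$ expands to a model of $\kappa$. Conversely,
factoring the domains of a model of $\kappa$ by $\approx$ gives a model of
$\kappa_0$ forcing the same sentences over $V$. Its transition maps need
not be injective, but $\vdash$ is sound for such models too. Hence
$\kappa$ and $\kappa_0$ have the same consequences over $V$.
\end{proof}

A finite base can thus simulate an enumeration whose finiteness is
undecidable. The third lemma exploits this in the manner of the
Rice--Shapiro theorem.

\begin{lemma}[Compactness]
\label{lem:compact}
Let $\eta$ be a $V$-local support condition that is not $\Pi^0_2$-hard. If
$\supp_\Bas \eta$, there is a sentence $\gamma \in \Th_V(\Bas)$ such that
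every base supporting $\gamma$ supports $\eta$.
\end{lemma}

\begin{proof}
Suppose there is no such sentence. Let $\gamma_0, \gamma_1, \ldots$ be a
computable enumeration of $\Th_V(\Bas)$, let $W_e$ be the $e$th r.e.\ set,
and put
\[
  T_e = \{\gamma_k : W_e \text{ has more than } k \text{ elements}\}.
\]
By Lemma~\ref{lem:universal}, the base $\Bas_{T_e}$ is computable from
$e$. If $W_e$ is infinite, then $\Th_V(\Bas_{T_e}) = \Th_V(\Bas)$, so
$\Bas_{T_e}$ supports $\eta$ by locality.

If $W_e$ is finite, then $\Th_V(\Bas_{T_e})$ is axiomatised by the
conjunction $\gamma$ of $T_e$, and $\gamma \in \Th_V(\Bas)$. Were
$\Bas_{T_e}$ to support $\eta$, locality would make every base supporting
$\gamma$ do so, contrary to our supposition. Thus $\Bas_{T_e}$ supports
$\eta$ iff $W_e$ is infinite. The latter property is
$\Pi^0_2$-complete~\cite{Rogers}, a contradiction.
\end{proof}

\subsection*{Proof of the main theorem}

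\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under either assumption $\theta$ is $V$-local, by Lemma~\ref{lem:local}.
Suppose that $\theta$ is r.e. Its consequence relation is then $\Pi^0_2$
by definition. In case (a) that relation is r.e., by
Proposition~\ref{prop:search}, so (a) and (b) exclude one another. We
assume that it is not $\Pi^0_2$-hard and prove (a).

\medskip\noindent\textbf{Support.}
Let $G$ be the set of sentences $\gamma$ over $V$ such that every base
supporting $\gamma$ supports $\theta$. By locality, $\gamma \in G$ iff
$\Bas_{\{\gamma\}}$ supports $\theta$. Hence $G$ is r.e. An r.e.\ set is
not $\Pi^0_2$-hard, so Lemma~\ref{lem:compact} gives
\begin{equation}
\label{eq:union}
  \supp_\Bas \theta \qquad\text{iff}\qquad
  \supp_\Bas \gamma \text{ for some } \gamma \in G.
\end{equation}

\medskip\noindent\textbf{Consequence.}
Take $q \notin V$, put $V' = V \cup \{q\}$, and let $\eta$ be the set of
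bases $\Bas$ with $\theta \supp_\Bas q$. By assumption, $\eta$ is not
$\Pi^0_2$-hard. By \eqref{eq:union}, a base lies in $\eta$ iff it supports
every member of
\[
  T = \{\gamma \to q : \gamma \in G\}.
\]
So $\eta$ is $V'$-local. Since $T$ is r.e., Lemma~\ref{lem:universal} for
$V'$ supplies a base $\Bas_T$, and this base supports $\eta$. By
Lemma~\ref{lem:compact}, there is a consequence $\delta$ of $T$ over $V'$
such that every base supporting $\delta$ supports $\eta$. Applying this to
$\Bas_{\{\delta\}}$ shows that $\delta \vdash \gamma \to q$ for every
$\gamma \in G$.

A derivation of $\delta$ from $T$ uses finitely many premisses
$\gamma_1 \to q, \ldots, \gamma_n \to q$. Put
$\varphi = \gamma_1 \lor \cdots \lor \gamma_n$, which is $\bot$ if
$n = 0$. Then
\[
  \varphi \to q \;\vdash\; \gamma \to q
  \qquad\text{for every } \gamma \in G.
\]
As $q$ occurs in neither $\varphi$ nor $\gamma$, substituting $\varphi$
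for $q$ gives $\gamma \vdash \varphi$. By \eqref{eq:union}, every base
supporting $\theta$ supports $\varphi$.

\medskip\noindent\textbf{Elimination.}
Conversely, suppose $\supp_\Bas \varphi$, and let $\BasC \supseteq \Bas$
with $\theta \supp_\BasC A$. Each $\gamma_i$ lies in $G$, so
$\gamma_i \supp_\BasC A$. Thus $\BasC$ supports $\varphi$ and every
$\gamma_i \to A$, and hence supports $A$. Elimination form gives
$\supp_\Bas \theta$. This proves (a). The final assertion of the theorem
follows by Proposition~\ref{prop:search}.
\end{proof}

\begin{remark}
A first-order equivalent can be computed from $V$ and the two search
procedures. Look through the sentences $\varphi$ over $V$ for one such that
$\Bas_{\{\varphi\}}$ supports $\theta$ and $\theta \supp_\BasC q$ for
$\BasC = \Bas_{\{\varphi \to q\}}$. An equivalent of $\theta$ passes both
tests. By the proof just given, any sentence passing both is equivalent to
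$\theta$.
\end{remark}

\subsection*{The global form}

An \emph{operator} $Q$ of type $(k_1, \ldots, k_n)$ forms a formula
$Q(\varphi_1, \ldots, \varphi_n)$, binding in each $\varphi_i$ a list
$\vec x_i$ of $k_i$ distinct variables. It is a \emph{connective} if every
$k_i$ is $0$. Formulae differing only in their bound variables are
identified.

\begin{definition}[Expansion]
An \emph{expansion} of the semantics adds finitely many operators to the
language and specifies a support relation for all the resulting sentences.
This relation must obey Definition~\ref{def:support} for the old
constants, be monotone in the base, and satisfy $\supp_\Bas \theta$ iff
$\supp_{\sigma\Bas} \sigma\theta$ for every renaming $\sigma$.

An operator $Q$ is \emph{in elimination form} if every sentence
$Q(\vec\varphi\,)$ is. It is \emph{extensional} if any base that supports
all the sentences $\forall\vec x_i\,(\varphi_i \leftrightarrow \psi_i)$
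supports $Q(\vec\varphi\,)$ iff it supports $Q(\vec\psi\,)$.
\end{definition}

\begin{theorem}[Maximality]
\label{thm:global}
Consider an expansion, over a pure format, whose valid sentences are r.e.
\begin{enumerate}
\item[(i)] For every sentence $\theta$ there is a first-order sentence
$\varphi$, using only symbols of $\theta$, such that
$\theta \supp_\Bas A$ iff $\varphi \supp_\Bas A$ for all $\Bas$ and $A$.
If $\theta$ is in elimination form, it is equivalent to $\varphi$.
\item[(ii)] Suppose that the new operators are extensional and in
elimination form. Then for each of them, $Q$, there is a first-order
sentence $\delta_Q(P_1, \ldots, P_n)$ such that replacing every
$Q(\vec\varphi\,)$ by $\delta_Q(\vec\varphi\,)$ turns each sentence into
an equivalent first-order sentence. If $Q$ is a connective, $\delta_Q$ may
be taken to be propositional.
\end{enumerate}
\end{theorem}

\begin{proof}
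(i) For any sentence $\chi$ of the expansion,
\begin{equation}
\label{eq:export}
  \chi \supp_\Bas A \qquad\text{iff}\qquad
  \Bas^* \land \chi \to A \text{ is valid}.
\end{equation}
From right to left, note that every extension of $\Bas$ supports $\Bas^*$.
From left to right, let $\BasC$ support $\Bas^*$ and $\chi$. Then
$\Bas \cup \BasC$ supports $\chi$ and so derives $A$. Since
$\BasC^* \vdash \Bas^*$, the base $\BasC$ already derives $A$.

Let $\bar\theta$ be the set of bases $\Bas$ such that
$\theta \supp_\BasC A$ implies $\supp_\BasC A$ for all
$\BasC \supseteq \Bas$ and $A$. It contains every base that supports
$\theta$. It follows from this and its definition that $\bar\theta$ has
the same consequence relation as $\theta$. Hence $\bar\theta$ is in
elimination form, and its consequence relation is r.e.\ by
\eqref{eq:export}. The symbols of $\theta$ form a vocabulary for it.

We claim that $\Bas \in \bar\theta$ iff $\theta \to q \supp_\Bas q$, where
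$q$ is fresh for $\Bas$ and $\theta$. By invariance under renaming, the
choice of $q$ is immaterial. The left-to-right direction is immediate.
For the converse, let $\BasC \supseteq \Bas$ and $\theta \supp_\BasC A$,
and take $q$ fresh also for $\BasC$ and $A$. The base
$\BasC \cup \{A \supset q\}$ supports $\theta \to q$, so
$\BasC^*, A \to q \vdash q$. Substituting $A$ for $q$ gives
$\BasC^* \vdash A$, as required.

By the claim and \eqref{eq:export}, $\bar\theta$ is r.e.
Theorem~\ref{thm:main} gives a first-order equivalent $\varphi$ of
$\bar\theta$. If $\theta$ is in elimination form, then $\bar\theta$ is
exactly the set of bases supporting $\theta$.

(ii) Take distinct predicate symbols $P_i$ of arities $k_i$. By (i),
$Q(P_1(\vec x_1), \ldots, P_n(\vec x_n))$ has a first-order equivalent
$\delta_Q(\vec P)$ containing no other symbols. Consider a sentence
$Q(\vec\varphi\,)$ in which the $\varphi_i$ are first-order, and let
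$\chi$ be its equivalent from (i). After renaming, we may suppose that no
$P_i$ occurs in $\vec\varphi$, and hence none occurs in $\chi$. By
extensionality,
\[
  \textstyle\bigwedge_i \forall\vec x_i\,
  (P_i(\vec x_i) \leftrightarrow \varphi_i)
  \;\to\; (\chi \leftrightarrow \delta_Q(\vec P))
\]
is valid. It is therefore provable, by Proposition~\ref{prop:search} and
Lemma~\ref{lem:faithful}(ii). Substituting $\varphi_i$ for $P_i$ gives
$\vdash \chi \leftrightarrow \delta_Q(\vec\varphi\,)$.

The general statement follows by induction on the number of logical
symbols and operators. The clauses for the old constants respect
equivalence. At $Q(\vec\varphi\,)$, the induction hypothesis applies to
all closed instances of the $\varphi_i$. Extensionality then lets us
replace the $\varphi_i$ by their translations, which is the case just
treated. Finally, if all the $P_i$ are nullary, the quantifiers in
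$\delta_Q$ are vacuous and may be deleted.
\end{proof}

\section{The Limits of the Theorem}
\label{sec:limits}

We first show that alternative (b) of Theorem~\ref{thm:main} occurs, and
that neither elimination form nor, in the full format, locality can be
omitted.

\begin{example}[Well-foundedness]
\label{ex:wf}
In a pure format, let $\theta$ consist of the bases that support
\[
  I(P) \;=\; \forall x\,\bigl(\forall y\,(R(y,x) \to P(y)) \to P(x)\bigr)
  \to \forall x\,P(x)
\]
for every unary $P$. This condition is in elimination form and has
vocabulary $\{R\}$. It is r.e., since by substitution one fresh $P$
suffices. Suppose it were equivalent to a sentence $\delta$ over $\{R\}$.
The statement that there is no $R$-chain of length $n$ proves $I(P)$, so
it would prove $\delta$. Classical compactness would then give a model of
$\delta$ with an infinite descending chain. But $\delta \vdash I(P)$, and
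$I(P)$ fails when $P$ is the complement of that chain. Hence the
consequence relation of $\theta$ is $\Pi^0_2$-complete.
\end{example}

\begin{example}[Disjunctive goals]
The bases that derive $p$ or derive $q$ form a searchable,
$\{p,q\}$-local condition. It is equivalent to no first-order sentence.
Such a sentence would follow from each of $p$ and $q$, and so would be
supported by $\Rep_{p \lor q}$, which derives neither atom.
\end{example}

\begin{example}[Impure bases]
In the full format, let $\theta$ consist of the bases that support
$A \lor \lnot A$ for every atom $A$. It is in elimination form and has
empty vocabulary. It is searchable: for
\[
  E = \forall X\,\forall Y\,\bigl(((X \supset Y) \cap
  ((X \supset \enc{\bot}) \supset Y)) \supset Y\bigr),
\]
we have $\supp_\Bas \theta$ iff $\Bas \vdash_O E$, and
$\theta \supp_\Bas A$ iff $\Bas \cup \{E\} \vdash_O A$. A first-order
equivalent would prove $q \lor \lnot q$ for a fresh $q$. It would then be
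inconsistent, since one can duplicate the root of any Kripke model and
make $q$ false at the lower copy alone. Yet the base $\{E\}$ is
consistent, as $E$ is true in one-world models.
\end{example}

\subsection*{Propositional bases}

A pure base can be read as a sentence, and one might suspect that
Theorem~\ref{thm:main} merely reflects this fact. The same fact holds
propositionally, where the theorem is false.

For the rest of this section, atoms are nullary and bases are finite sets
of encodings of propositional formulae. The proofs of
Lemma~\ref{lem:faithful} and Proposition~\ref{prop:search} still apply,
with $\Rep_\psi = \{\enc{\psi}\}$. So $\supp_\Bas \varphi$ iff
$\Bas^* \vdash \varphi$, and this relation is now decidable. Call a
formula with no atom other than $p$ a \emph{$p$-formula}, and put
\[
  \Gamma = \{\varphi \lor (\varphi \to q) :
  \varphi \text{ a $p$-formula}\}.
\]

\begin{proposition}
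\label{prop:propositional}
Over pure propositional bases, let $\theta$ be the condition of supporting
every member of $\Gamma$. Then $\theta$ is in elimination form and has
vocabulary $\{p,q\}$, and both $\theta$ and its consequence relation are
decidable. But $\theta$ is equivalent to no formula.
\end{proposition}

\begin{proof}
The first two properties hold because $\theta$ is an intersection. We use
two facts about the Rieger--Nishimura lattice~\cite{Nishimura}. There are
infinitely many inequivalent $p$-formulae; but there are only finitely
many modulo any unprovable $p$-formula. Let $\nu$ range over unprovable
$p$-formulae.

By the second fact, $\Gamma \cup \{q \lor \nu\}$ is axiomatised by a
single formula $\delta_\nu$. This formula is computable from $\nu$: find
representatives modulo $\nu$ by closing $\{p, \bot\}$ under the
connectives until no new class appears. By the first fact, a Kripke model
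whose worlds realise only finitely many $p$-theories forces some $\nu$,
namely a biconditional between inequivalent formulae that agree throughout
it.

Call a world \emph{low} if it does not force $q$, and \emph{high}
otherwise. A rooted model forces $\Gamma$ iff all its low worlds have the
same $p$-theory.

\medskip\noindent\textbf{Claim 1.} \emph{If $\alpha$ proves every member
of $\Gamma$, then $\alpha \vdash \delta_\nu$ for some $\nu$.}

Let $S$ consist of $p$, $q$, and the subformulae of $\alpha$; we consider
only the atoms in $S$. Take two models of $\alpha$ whose roots are low and
agree on $S$. Place a new root beneath both, forcing the same atoms as
they do. By induction on formulae it agrees with them on $S$, so it forces
$\alpha$ and hence $\Gamma$. The two old roots therefore have the same
$p$-theory.

By filtration, every subset of $S$ realised at a world is realised at the
root of a finite model. Thus finitely many finite models account for all
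the $p$-theories of low worlds forcing $\alpha$. Their disjoint union
forces some $\nu$. Then $\alpha \vdash q \lor \nu$, and the claim follows.

\medskip\noindent\textbf{Claim 2.} \emph{If $\Gamma \nvdash \beta$, then
$\delta_\nu \nvdash \beta$ for some $\nu$.}

By Pitts' theorem~\cite{Pitts}, there is a formula in $p$ and $q$ that is
entailed by exactly the same formulae in $p$ and $q$ as $\beta$ is. We may
thus assume that $\beta$ has no other atoms. Take a rooted model $M$ of
$\Gamma$ refuting $\beta$. If it forces some $q \lor \nu$, we are done.
Otherwise its root is low, and its low worlds force no unprovable
$p$-formula.

If a low world $w$ forces $\psi(p,q)$, then $\psi(p,\top)$ is provable.
For otherwise the high worlds above $w$, which all force $\psi(p,\top)$,
would realise finitely many $p$-theories. The low worlds realise just one,
so $w$ would force some $\nu$.

Filter $M$ through $p$, $q$, and the subformulae of $\beta$. In the
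resulting finite model, insert a world $r$, forcing $q$ but not $p$, above
all low worlds and below all high worlds. The only old worlds to gain
successors are low, and the successors they gain are high. By the previous
paragraph, every subformula of $\beta$ forced at a low world holds at any
high world. An induction on subformulae now shows that forcing at the old
worlds is unchanged, so $\beta$ is still refuted.

Low worlds do not force $p$. Sending them all to $r$, and fixing the other
worlds, is therefore a bounded morphism for the atom $p$. Hence they all
have the same $p$-theory. The model forces $\Gamma$ and, being finite,
some $\nu$. This proves the claim.

\medskip\noindent\textbf{Conclusion.}
By Claim 1, $\supp_\Bas \theta$ iff $\Bas^* \vdash \delta_\nu$ for some
$\nu$. So $\theta$ is r.e., and it is co-r.e.\ by definition. By the two
claims,
\[
  \theta \supp_\Bas A
  \quad\text{iff}\quad
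  \delta_\nu \vdash \Bas^* \to A \text{ for all } \nu
  \quad\text{iff}\quad
  \Gamma \vdash \Bas^* \to A.
\]
The middle condition is co-r.e.\ and the last is r.e., so consequence is
decidable too.

Suppose that $\theta$ were equivalent to $\alpha$. By Claim 1,
$\alpha \vdash q \lor \nu$ for some $\nu$. Take a finite model with $q$
true everywhere whose root refutes $\nu$ and $p$, and add a new root
forcing no atom. The result is a finite model of $\Gamma$, so it forces
some $\delta_{\nu'}$ and hence $\alpha$. But it refutes $q \lor \nu$, a
contradiction.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The encoding of~\cite{SiS} was found by inspecting Sandqvist's clauses one
at a time. Theorem~\ref{thm:main} shows that, over finite pure first-order
bases, its success did not depend on how those clauses are written. Any
searchable condition in elimination form with a finite vocabulary has an
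encoding of the same kind. For such conditions, a method of verification
exists only when a logic program provides one.

Theorem~\ref{thm:global} places a corresponding limit on extending the
framework. An axiomatisable logic with a constant that is not first-order
definable can receive a sound and complete base-extension semantics only
by changing the bases or the old clauses, or by giving up monotonicity,
invariance under renaming, extensionality, or elimination form. Gheorghiu
and Pym~\cite{GP} change the bases in their treatment of second-order
logic, restricting them to comprehensive ones. The theorem shows that no
choice of clause for the new constant avoids every departure of this kind.

Several cases remain outside our results. We have not treated infinite
bases or substructural logics. Nor have we classified the searchable
conditions over the impure propositional programs of~\cite{SiS}, or the
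non-local ones over the full first-order format. Identity would also
require a different statement. Above the axiom
$\forall x\,\forall y\;x = y$ every sentence reduces to a propositional
one, so Lemma~\ref{lem:universal} has no room for its codes, and
Proposition~\ref{prop:propositional} shows what can happen without them.

\end{document}
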